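\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[comma,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gn}{\widehat{\mathfrak{G}}_n}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title[Coverage and collapse for perturbed PC]{A short proof of coverage and collapse for the perturbed PC algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The perturbed PC algorithm describes uncertainty about a causal graph by rerunning the PC algorithm with noise added to its test statistics. \citet{kang2026} give conditions under which the resulting collection of graphs asymptotically contains the true graph, and conditions under which it contains nothing else. We prove their theorem in full in about half a page. For each of its three conditions, we exhibit one box of perturbations on which a run makes no error. Volume handles bounded thresholds, and one use of convexity handles diverging thresholds. The argument needs no preliminary lemma, no analysis of the error probabilities of individual tests, and no conditioning on a selected run. It uses only that the standardized sampling errors are bounded in probability.
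\end{abstract}

\maketitle

\section{Introduction}

Causal relationships among several variables are often modeled by a directed acyclic graph. Conditional independence relations determine such a graph only up to Markov equivalence, so the usual target of causal discovery is the completed partially directed acyclic graph (CPDAG) that represents the equivalence class. The PC algorithm estimates this target from a sequence of conditional independence tests \citep{spirtes2000,kalisch2007}. A weak dependence can defeat any one of these tests, and faithfulness alone does not permit uniformly consistent estimation \citep{robins2003}. It is therefore natural to report a collection of graphs.

Resampling is one way to build such a collection. \citet{chang2026}, drawing on \citet{xie2022} and \citet{guo2023}, introduce \emph{perturbed PC}, which adds independent Gaussian noise to every test statistic and repeats PC many times. They show that some run nearly cancels the sampling error, so that a shrinking threshold recovers the true CPDAG. Their aim is inference for a causal effect.

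\citet{kang2026} treat the collection itself as a confidence region, and they allow general thresholds, noise levels and numbers of runs. Their main theorem gives two sufficient conditions for the collection to contain the true CPDAG (\emph{coverage}) and one for it to consist of that graph alone (\emph{collapse}). The validity of their confidence balls and intervals rests on this theorem. Their proof, the only one we know of, is elementary but has several stages. A lemma first minimizes the success probability of each test over the sampling error and multiplies the results. The factors are then estimated separately for each type of test and threshold. For diverging thresholds, a further argument selects the first run that favors the weak signals, conditions on its index, and sums over the possible indices.

\subsection{Our contributions}
We give a direct proof of the same theorem. We avoid the lemma by never asking for the probability that a given test succeeds. It is enough to name a box of perturbations on which all tests succeed, and the box can be chosen so that a bound on its probability is immediate. We avoid the selection of a run by using the convexity of $x\mapsto x^M$, where $M$ is the number of runs. Both coverage statements then become one-line estimates of the same quantity $(1-q)^M$, where $q$ is the chance that a single run succeeds.

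Several ingredients come from earlier work. Bounding the probability of a small box by its volume times the least value of the density is the device behind Theorem~1 of \citet{guo2023} and Theorem~1 of \citet{chang2026}, and \citet{kang2026} apply it to each null test. The two reaches defined below, the distinction between strong and weak tests, and the event that favors the weak tests are due to \citet{kang2026}. Their argument for collapse is already short, and we keep it. Our simplification concerns coverage, which takes up nearly all of their proof.

Section~\ref{sec:background} describes the model and the algorithm. Section~\ref{sec:analysis} states the theorem and compares the two arguments. Appendix~\ref{app:main} contains the entire proof, and Appendix~\ref{app:tight} proves a supplementary result on sampling errors.

\section{Background}\label{sec:background}

\subsection{Setup}
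Fix a CPDAG $\G^\star$ on $V=\{1,\dots,p\}$. The data are $n$ independent draws of a nonsingular Gaussian vector $X=(X_1,\dots,X_p)$, whose law $P^\star$ may change with $n$. We assume that $P^\star$ is faithful to $\G^\star$, meaning that its conditional independences are exactly the d-separations of $\G^\star$.

A \emph{test} is a triple $l=(i,j,S)$ with $i\ne j$ in $V$ and $S\subseteq V\setminus\{i,j\}$. Write $\rho_l$ and $\widehat\rho_l$ for the population and sample partial correlations of $X_i$ and $X_j$ given $X_S$, and put
\[
\psi_l:=\artanh\rho_l,\qquad
\widehat\psi_l:=\artanh\widehat\rho_l,\qquad
\sigma_l:=(n-|S|-3)^{-1/2},\qquad
\kappa_l:=|\psi_l|/\sigma_l .
\]
The test is \emph{null} if $\psi_l=0$, which happens exactly when $S$ d-separates $i$ and $j$ in $\G^\star$. There are $L$ tests, of which $L_0$ are null and $L_1$ are nonnull. These numbers do not depend on $n$. Let $\kappa_{\min,n}$ be the smallest $\kappa_l$ among nonnull tests, with $\kappa_{\min,n}=\infty$ if there are none.

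\subsection{The perturbed PC algorithm}\label{sec:algorithm}
The algorithm takes a threshold $t_n>0$, a scale $\eta_n>0$ and a number of runs $M_n\ge1$. Given the data, it draws $\widehat\psi_l^{[m]}\sim\mathcal N(\widehat\psi_l,\eta_n^2\sigma_l^2)$ independently for all tests $l$ and all $m\le M_n$. Run $m$ executes PC, rejecting independence in test $l$ when
\[
\widehat T_l^{[m]}:=|\widehat\psi_l^{[m]}|/\sigma_l>t_n .
\]
The output $\Gn$ is the set of valid CPDAGs returned by the runs.

We measure errors in the direction of the signal. Let $h_l=-1$ if $\psi_l<0$ and $h_l=1$ otherwise. Then
\begin{equation}\label{eq:stat}
\widehat T_l^{[m]}=\bigl|\kappa_l+U_l+Z_l^{[m]}\bigr|,
\qquad
U_l:=h_l\frac{\widehat\psi_l-\psi_l}{\sigma_l},
\qquad
Z_l^{[m]}:=h_l\frac{\widehat\psi_l^{[m]}-\widehat\psi_l}{\sigma_l}.
\end{equation}
The sampling error $U\in\mathbb R^L$ is a function of the data. The perturbations $Z^{[1]},\dots,Z^{[M_n]}$ are independent copies of $Z\sim\mathcal N(0,\eta_n^2I_L)$ and are independent of the data.

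Call run $m$ \emph{correct} if $\widehat T_l^{[m]}\le t_n$ for every null test and $\widehat T_l^{[m]}>t_n$ for every nonnull test. We rely on two standard facts, both of which \citet{kang2026} also take as given.

\medskip
\noindent\emph{Fact 1.} If all its queries are answered according to d-separation in $\G^\star$, then PC returns $\G^\star$ \citep{meek1995,spirtes2000}. Hence a correct run returns $\G^\star$.

\medskip
\noindent\emph{Fact 2.} The sampling error is bounded in probability: $\|U\|_\infty=O_P(1)$.

\medskip
In the setting of \citet{kang2026}, the partial correlations stay away from $\pm1$ and each $U_l$ is asymptotically standard normal, which gives Fact~2 at once. Proposition~\ref{prop:tight} below verifies Fact~2 without that restriction.

\section{Analyzing perturbed PC through three boxes}\label{sec:analysis}

\subsection{Asymptotic guarantees}\label{sec:guarantees}
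Let $\delta_n\in(0,1)$, and let $\Phi$ be the standard normal distribution function. Following \citet{kang2026}, define the \emph{global reach} and, for an integer $s\ge1$, the \emph{joint favorable reach} by
\[
\omega_n:=\eta_n\Phi^{-1}\Bigl(\tfrac12+\tfrac12(1-\delta_n)^{1/(LM_n)}\Bigr),
\qquad
r_n(s):=\eta_n\Phi^{-1}\Bigl(1-\bigl(1-\delta_n^{1/M_n}\bigr)^{1/s}\Bigr),
\]
and set $r_n(0):=0$. These definitions say that, for any set $W$ of $s\ge1$ tests,
\begin{equation}\label{eq:reach}
\Prob\bigl(\|Z\|_\infty\le\omega_n\bigr)=(1-\delta_n)^{1/M_n},
\qquad
\Prob\bigl(Z_l\ge r_n(s)\text{ for all }l\in W\bigr)=1-\delta_n^{1/M_n}.
\end{equation}

\begin{definition}[Strong and weak tests]
The nonnull tests with $\kappa_l-t_n\to\infty$ are \emph{strong}. The remaining nonnull tests are \emph{weak}, and their number is $L_{\mathrm{weak}}$.
\end{definition}

\begin{theorem}[Coverage and collapse; \citealp{kang2026}, Theorem~2]\label{thm:main}
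Let $\delta_n\to0$, and let $\underline\eta\le\eta_n\le\bar\eta$ for positive constants $\underline\eta$ and $\bar\eta$.
\begin{enumerate}
\item[(a)] \textbf{Coverage.} We have $\Prob(\G^\star\in\Gn)\to1$ under each of the following conditions:
\begin{itemize}
\item[(i)] $\sup_n t_n<\infty$ and $M_nt_n^{L_0}\to\infty$;
\item[(ii)] $t_n\to\infty$ and $\kappa_l-t_n+r_n(L_{\mathrm{weak}})\to\infty$ for every weak test $l$.
\end{itemize}
\item[(b)] \textbf{Collapse.} If $t_n-\omega_n\to\infty$ and $\kappa_{\min,n}-t_n-\omega_n\to\infty$, then $\Prob(\Gn=\{\G^\star\})\to1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. \citet{kang2026} state each conclusion as a lower limit of at least $1-\nu$. Since their $\nu\in(0,1)$ is arbitrary, the two formulations are equivalent. Any region containing $\Gn$, such as their confidence ball or interval, inherits part~(a).

\subsection{Interpreting the proof}
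By Fact~2, we may treat $U$ as a fixed vector with $\|U\|_\infty\le K$. We take the constant $K$ so large that also $\|Z\|_\infty\le K$ with probability at least $1-\varepsilon$. Each condition of the theorem then makes a run correct on one of the boxes in Table~\ref{tab:boxes}, once $n$ is large.

\begin{table}[ht]
\centering
\caption{The three boxes. In (a)(i), the null tests are listed first and $c>0$ is a constant. In (a)(ii), the $s=L_{\mathrm{weak}}$ weak tests are listed first.}
\label{tab:boxes}
\begin{tabular}{lll}
\toprule
Part & A run is correct if & Probability is at least\\
\midrule
(a)(i) & $U+Z\in[-t_n,t_n]^{L_0}\times(t_n,t_n+1]^{L_1}$ & $c\,t_n^{L_0}$\\[2pt]
(a)(ii) & $Z\in[r_n(s),\infty)^{s}\times[-K,K]^{L-s}$ & $(1-\varepsilon)\bigl(1-\delta_n^{1/M_n}\bigr)$\\[2pt]
(b) & $Z\in[-\omega_n,\omega_n]^L$ & $(1-\delta_n)^{1/M_n}$\\
\bottomrule
\end{tabular}
\end{table}

The first box does not involve the signals, and one density bound covers all of its coordinates. The second box treats null and strong tests alike. Together they replace the product bound in Lemma~1 of \citet{kang2026}, the monotonicity argument behind it, and the separate limits of its factors.

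The largest saving comes in part (a)(ii). The usual estimate $(1-q)^M\le e^{-Mq}$ does not suffice there, because the number of runs may stay bounded. Convexity instead gives, for $b\in[0,1]$ and every $M\ge1$,
\[
\bigl(1-(1-\varepsilon)b\bigr)^M\le\varepsilon+(1-b)^M .
\]
Thus losing a fraction $\varepsilon$ of the success probability of each run costs at most $\varepsilon$ in coverage, however many runs there are. This inequality does the work of the random index and the conditional independence argument of \citet{kang2026}.

\subsection{Relaxing the assumptions}\label{sec:relax}
The data enter the proof only through Fact~2. The theorem therefore holds for any dependence measures $\psi_l$ that vanish exactly at the d-separations of $\G^\star$, and any estimators with $\widehat\psi_l-\psi_l=O_P(\sigma_l)$ for deterministic scales $\sigma_l>0$. For Gaussian data, this property requires no condition on the correlations.

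\begin{proposition}[Bounded sampling errors]\label{prop:tight}
Fact~2 holds for every sequence of nonsingular Gaussian laws on $\mathbb R^p$, including sequences whose partial correlations approach $\pm1$.
\end{proposition}

Appendix~\ref{app:tight} deduces this from classical results of \citet{fisher1924} and \citet{ruben1965}.

\begin{remark}[Other perturbations]
Suppose the $Z_l^{[m]}/\eta_n$ are independent draws from a fixed symmetric, continuous and positive density. If its distribution function replaces $\Phi$ in the two reaches, then \eqref{eq:reach} still holds and the proof of Theorem~\ref{thm:main} applies unchanged.
\end{remark}

\section{Discussion}
We derived coverage and collapse for perturbed PC from the probabilities of three boxes. The argument also shows where the assumptions act. The lower bound on $\eta_n$ is used only for bounded thresholds, and the limiting distribution of the sampling error is never used. The second point bears on the extension to kernel tests raised by \citet{kang2026}: for these asymptotic guarantees, a rate of convergence for the statistic is enough.

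As in the original theorem, the number of variables is fixed. If it grows, the constants $K$ and $c$ depend on the number of tests, which is exponential in $p$. Restricting the boxes to the tests that oracle PC actually performs may give useful conditions for sparse graphs. We have not pursued this.

\appendix

\section{Proof for Section~\ref{sec:guarantees}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\varepsilon\in(0,1)$. By Fact~2 and $\eta_n\le\bar\eta$, there is a constant $K$ such that $\Prob(\|U\|_\infty>K)\le\varepsilon$ and $\Prob(\|Z\|_\infty>K)\le\varepsilon$ for all large $n$. Condition on data with $\|U\|_\infty\le K$. We bound the conditional probability of failure by $\varepsilon+o(1)$, uniformly over such data. The unconditional probability of failure is then at most $2\varepsilon+o(1)$, which suffices.

Let $q$ be the conditional probability that a given run is correct. The runs are conditionally independent, so by Fact~1 coverage fails with conditional probability at most $(1-q)^{M_n}$.

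\medskip
\noindent\textbf{(a)(i).} List the null tests first. By \eqref{eq:stat}, a run is correct if
\[
U+Z\in[-t_n,t_n]^{L_0}\times(t_n,t_n+1]^{L_1}.
\]
This box has volume $(2t_n)^{L_0}$. Since $t_n$ and $U$ are bounded and $\eta_n\in[\underline\eta,\bar\eta]$, the density of $U+Z$ on the box is at least a constant $c>0$ that depends on neither $n$ nor the data. Hence
\[
(1-q)^{M_n}\le\exp\bigl(-cM_nt_n^{L_0}\bigr)\to0 .
\]

\medskip
\noindent\textbf{(a)(ii).} Write $r_n=r_n(L_{\mathrm{weak}})$. For large $n$, a run is correct if
\[
Z_l\ge r_n\ \text{ for every weak test}
\qquad\text{and}\qquad
|Z_l|\le K\ \text{ for every other test}.
\]
Indeed, by \eqref{eq:stat}, its null statistics are then at most $2K\le t_n$, its strong statistics are at least $\kappa_l-2K>t_n$, and its weak statistics are at least $\kappa_l-K+r_n>t_n$. The two requirements concern disjoint coordinates of $Z$, so \eqref{eq:reach} gives $q\ge(1-\varepsilon)(1-\delta_n^{1/M_n})$. This also holds when there are no weak tests, since the first requirement is then vacuous. By convexity of $x\mapsto x^{M_n}$,
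\[
(1-q)^{M_n}\le\bigl(\varepsilon\cdot1+(1-\varepsilon)\,\delta_n^{1/M_n}\bigr)^{M_n}\le\varepsilon+(1-\varepsilon)\delta_n=\varepsilon+o(1).
\]

\medskip
\noindent\textbf{(b).} By \eqref{eq:reach}, with probability $1-\delta_n$ every run has $\|Z^{[m]}\|_\infty\le\omega_n$. For large $n$, all null statistics are then at most $K+\omega_n\le t_n$, and all nonnull statistics are at least $\kappa_{\min,n}-K-\omega_n>t_n$. All runs are therefore correct, and Fact~1 gives $\Gn=\{\G^\star\}$.
\end{proof}

\section{Proof for Section~\ref{sec:relax}}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Fix $l=(i,j,S)$ and put $N=n-|S|$. By \citet{fisher1924}, $\widehat\rho_l$ has the law of the ordinary sample correlation of $N$ bivariate Gaussian observations with correlation $\rho_l$. For such a sample correlation, \citet[Section~1]{ruben1965} gives the representation
\[
\frac{\widehat\rho_l}{\sqrt{1-\widehat\rho_l^{\,2}}}
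\overset{d}{=}
A\,\frac{\rho_l}{\sqrt{1-\rho_l^2}}+B,
\qquad
A:=\frac{\chi_{N-1}}{\chi_{N-2}},
\qquad
B:=\frac{\xi}{\chi_{N-2}}.
\]
Here $\xi$ is standard normal, $\chi_k^2$ is chi-squared with $k$ degrees of freedom, and the three variables are independent. Equivalently, $\widehat\psi_l$ has the law of $\arsinh(A\sinh\psi_l+B)$. The functions $x\mapsto\arsinh x$ and $u\mapsto\arsinh(e^u\sinh\psi_l)$ both have derivative at most one in absolute value, so
\[
\bigl|\arsinh(A\sinh\psi_l+B)-\psi_l\bigr|\le|B|+|\log A| .
\]
The law of the right side does not depend on $P^\star$. It is $O_P(N^{-1/2})$, because Chebyshev's inequality gives $\chi_k^2/k=1+O_P(k^{-1/2})$. Dividing by $\sigma_l=(N-3)^{-1/2}$ shows that $U_l=O_P(1)$, and the number of tests is fixed.
\end{proof}

\end{document}
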